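\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\cC{{\mathcal C}}
\def\cF{{\mathcal F}}
\newcommand{\av}[1]{\langle #1\rangle}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}

\title[The price of depth in overparametrized DL]
{The exact price of depth for gradient flow in overparametrized Deep Learning networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how the time that gradient flow spends on its initial plateau grows with the depth $L$, for nonlinear networks of any fixed width with linearly independent inputs, Gaussian hidden layers and output weights initialized at zero. Let $\lambda$ be the Lyapunov exponent of the hidden layers. For tanh and logistic networks with $\lambda<0$, the cost does not move before time $e^{|\lambda|L+o(L)}$, whatever the targets. For affinely independent targets, it drops at that time, the logarithm of the escape time obeys a central limit theorem, and the escape time is at most polynomial when $\lambda>0$. For leaky ReLU networks without biases and $\lambda<0$, we obtain the same exponent for arbitrary nonzero scalar targets. The escape time is the square root of the one predicted by the training Jacobian at initialization.
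\end{abstract}

\maketitle

\section{Introduction}

If the width of a deep learning (DL) network exceeds the number of training inputs, then zero loss minimizers can be written down at any depth, as shown by Chen and Moore \cite{CM}. They also argue that depth makes these minimizers harder to reach by gradient descent, because it gives the training Jacobian more ways to lose rank. They leave open what this means quantitatively for the gradient flow.

We give a sharp answer for the first stage of training. At the usual scales of random initialization, the hidden layers contract the data by a factor $e^{\lambda L}$, with $\lambda<0$. The training Jacobian is then exponentially close to rank deficient, and its singular values suggest a training time of at least $e^{2|\lambda|L}$. We prove that the cost indeed stays on a plateau for an exponentially long time, but that the correct time is $e^{|\lambda|L}$.

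The main difficulty is the upper bound. Before the cost drops, the orbit leaves the neighborhood of its initial point in which the random layers can be controlled. We use a deterministic inequality which needs no information on the lower layers. It says that near the rank-deficient set, the last two layers of a sigmoidal network satisfy Euler's relation for a function of degree two, up to an error that is integrable along the orbit. The constant two in this relation is what halves the exponent.

\section{Deep Neural Networks}

We use the architecture of \cite{CM}, with $L$ hidden layers of equal dimension $M$. The inputs $x_1^{(0)},\dots,x_N^{(0)}\in\R^M$ are assumed linearly independent, which holds for generic data when $M\ge N$. The targets are $y_1,\dots,y_N\in\R^Q$, with mean $\bar y$. For $\ell=1,\dots,L$, let
\[
z_j^{(\ell)}=W_\ell x_j^{(\ell-1)}+b_\ell,\qquad x_j^{(\ell)}=\sigma(z_j^{(\ell)}),\qquad f_j=W_{L+1}x_j^{(L)}+b_{L+1}.
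\]
The vector $\theta$ of all weights and biases follows the gradient flow
\[
\dot\theta=-\nabla\cC(\theta),\qquad \cC(\theta)=\frac1{2N}\sum_j|f_j-y_j|^2 .
\]
At time zero, the entries of $W_1,\dots,W_L$ are independent $\mathcal N(0,s^2/M)$ variables with $s>0$, and $W_{L+1}=0$. We treat two classes of networks.
\begin{itemize}
\item[(S)] \emph{Sigmoidal networks.} Here $\sigma$ is $\tanh$ or the logistic function. The hidden biases start as independent $\mathcal N(0,s_b^2)$ variables with $s_b>0$, and $b_{L+1}=\bar y$. The flow thus starts at the best constant predictor. The targets are not all equal, and are numbered so that $y_1\ne\bar y$.
\item[(R)] \emph{Rectifier networks.} Here $\sigma(z)=\max(z,\alpha z)$ with $0<\alpha\le1$, there are no biases, $Q=1$, and all $y_j\ne0$. The flow is any absolutely continuous solution of $\dot\theta\in-\partial\cC(\theta)$, with $\partial$ the Clarke subdifferential.
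\end{itemize}
We set $\cC_0=\cC(\theta(0))$ and study the escape time
\[
T_\beta=\inf\{t:\ \cC(\theta(t))\le\cC_0-\beta\},\qquad\beta>0 .
\]
Everything except $L$ is fixed, and \emph{with high probability} (w.h.p.) means with probability tending to one as $L\to\infty$. The positive constants $c,C$ do not depend on $L$ and may change from line to line.

\subsection{The Lyapunov exponent}

Along the first input, at initialization, define
\[
A_\ell=\operatorname{diag}\big(\sigma'(z_1^{(\ell)})\big)W_\ell,\qquad J_{k,m}=A_m\cdots A_{k+1},\qquad J=J_{1,L},
\]
with $J_{k,k}=I$. Thus $J$ is the derivative of the last hidden layer with respect to the first. We will see that $L^{-1}\log\|J\|$ converges in probability to a constant $\lambda\in\R$.

The exponent is negative, for every width, at the customary scales. In case (S), this holds if $s\sup\sigma'\le1$, which includes the choice $s=1$ of \cite{GB}. In case (R),
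\begin{equation}\label{eq:lamR}
\lambda=\E\log|\sigma(W_1u)|\qquad\text{for any unit vector }u .
\end{equation}
By Jensen's inequality, this is negative if $s^2\le2/(1+\alpha^2)$, which includes the choice of \cite{He}.

\subsection{Dichotomy of training times}

Let $S_\ell=\max_{i,j}|x_i^{(\ell)}-x_j^{(\ell)}|$ be the spread of the data in layer $\ell$. Let $\nu$ be the $(N-1)$-st singular value of $N^{-1/2}[y_1-\bar y,\dots,y_N-\bar y]$, with $\nu=0$ if $Q<N-1$. Then $\nu>0$ exactly when the targets are affinely independent. This holds for generic targets if $Q\ge N-1$, for one input per class, and for the autoencoder $y_j=x_j^{(0)}$.

\begin{theorem}\label{thm:S}
Consider case (S).
\begin{enumerate}
\item[(i)] Let $\lambda<0$, and let the targets be arbitrary. W.h.p.,
\[
\cC(\theta(t))\ge\cC_0-L^C\|J\|\quad\text{and}\quad S_L(t)\le L^C\|J\|\qquad\text{for all }t\le L^{-C}\|J\|^{-1},
\]
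and $S_L(t)\geq L^{-C}\|J\|^{1/2}$ for some $t\le L^{C}\|J\|^{-1}$.
\item[(ii)] Let $\lambda<0$ and $0<\beta<\nu^2/2$. Then $L^{-C}\le T_\beta\|J\|\le L^C$ w.h.p. Moreover, there is $\varsigma>0$, independent of the data and of $\beta$, such that
\[
\frac{\log T_\beta-|\lambda|L}{\sqrt L}\ \longrightarrow\ \mathcal N(0,\varsigma^2)\qquad\text{in distribution.}
\]
\item[(iii)] Let $0<\beta<\nu^2/2$. W.h.p., $T_\beta\le L^C$ if $\lambda>0$, and $T_\beta\le e^{C\sqrt{L\log L}}$ if $\lambda=0$.
\end{enumerate}
In particular, $L^{-1}\log T_\beta\to\max(0,-\lambda)$ in probability for $0<\beta<\nu^2/2$.
\begin{proof}
See Section \ref{sec:proof}.
\end{proof}
\end{theorem}

For rectifiers, the linear independence of the inputs can replace the affine independence of the targets.

\begin{theorem}\label{thm:R}
Consider case (R) with $\lambda<0$, and let $0<\beta<\min_j y_j^2/(2N)$. Then, w.h.p.,
\[
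\big|\log T_\beta-|\lambda|L\big|\le C\sqrt{L\log L}.
\]
For linear networks ($\alpha=1$), this holds for all $0<\beta<\cC_0$.
\begin{proof}
See Section \ref{sec:rect}.
\end{proof}
\end{theorem}

The upper bounds on $T_\beta$ in Theorem \ref{thm:S} come from a guarantee that involves no randomness and is uniform in the depth.

\begin{theorem}\label{thm:det}
Consider a network of type (S), but with arbitrary initial hidden layers. Suppose that $\gamma_0=|\nabla\cC(\theta(0))|>0$, and let $0<\beta<\nu^2/2$. Then
\[
T_\beta\le C\,\gamma_0^{-1}\log(3+\gamma_0^{-1}).
\]
The constant depends only on $M$, the targets, $\beta$, and an upper bound for the initial norm of $(W_L,b_L)$.
\begin{proof}
See Section \ref{sec:sig}.
\end{proof}
\end{theorem}

\begin{remark}
In case (S), the only nonzero columns of the training Jacobian $D=\partial(f_j)_j/\partial\theta$ at time zero belong to the output layer. All but $Q$ of its singular values are at most $CS_L$. Freezing $D$ amounts to training only the output layer, which by \eqref{eq:disp} below lowers the cost by at most $CtS_L^2$ in time $t$. For $\lambda<0$, the linearized flow therefore needs a time of at least $L^{-C}\|J\|^{-2}$. Up to powers of $L$, this is the square of the true escape time.
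\end{remark}

\begin{remark}
The lower bounds apply a fortiori to the time needed to approach zero loss. The upper bounds reach every positive level of the cost in two cases: linear networks, and case (S) with $N=2$, where $\nu^2/2=\cC_0$. Otherwise they concern the first plateau, and we do not exclude later ones. In case (S) with $\nu=0$, as for repeated class labels, part (i) locates the time at which the last hidden layer expands, but we do not prove that the cost drops then. We do not treat discrete step sizes.
\end{remark}

\section{Notations}

\begin{definition}
The following conventions are in force from now on.
\begin{enumerate}
\item $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the operator norm. For a family indexed by the samples, $\av{v_j}=N^{-1}\sum_jv_j$ and $\|v\|_N=\av{|v_j|^2}^{1/2}$.
\item In case (S), we translate the targets and $b_{L+1}$ so that $\bar y=0$. This does not affect the flow.
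\item $w$ is the vector of parameters of the output layer. Thus $w(0)=0$, and $f_j$ is linear in $w$.
\item $r_j=y_j-f_j$ is the residual, and $G=\cC_0-\cC=\av{y_j\cdot f_j}-\frac12\|f\|_N^2$ is the \emph{gain}.
\item $\gamma=|\nabla G|$. In case (R), $\nabla G$ stands for $\dot\theta$ along the orbit. We write $\gamma_0$ for the initial value of $\gamma$, and $\Lambda=\log(3+\gamma_0^{-1})$.
\end{enumerate}
\end{definition}

We have $\dot G=\gamma^2$ for almost every $t$. In case (R), this is the chain rule for locally Lipschitz semialgebraic functions along absolutely continuous curves \cite{DDKL}. By Cauchy--Schwarz,
\begin{equation}\label{eq:disp}
|\theta(t)-\theta(0)|^2\le t\,G(t)\le t\,\cC_0,
\end{equation}
so orbits exist for all time. Since $G\ge0$ along them, $\|f\|_N\le2\|y\|_N$. Linearity in $w$ gives
\begin{equation}\label{eq:euler}
w\cdot\nabla_wG=\av{r_j\cdot f_j}=G-\tfrac12\|f\|_N^2 .
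\end{equation}
At time zero, only the gradient in $W_{L+1}$ is nonzero, so
\begin{equation}\label{eq:g0}
\gamma_0=\big|\av{y_j\,(x_j^{(L)})^T}\big| .
\end{equation}

\section{Overparameterized Networks}

\subsection{Other Work}

To our knowledge, the exponential rate of the escape time in the depth has not been determined before for a randomly initialized nonlinear network of finite width. The closest results are the following.

\begin{itemize}
\item Vanishing gradients have long been recognized as an obstacle to training \cite{BSF,GB}. Schoenholz et al.\ \cite{SGGS} relate trainability to signal propagation at infinite width, on the basis of mean field calculations and experiments. Xiao et al.\ \cite{XPS} compute the conditioning of the infinite-width tangent kernel, which corresponds to the exponent $2|\lambda|$.
\item Exponential lower bounds for gradient descent are known for linear networks: see Shamir \cite{Sh} for width one, and Hu, Xiao and Pennington \cite{HXP} for Gaussian networks that are narrow compared to their depth. These do not come with a matching rate.
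\item An escape time inversely proportional to the initial signal appears in the decoupled solutions of deep linear networks of Saxe et al.\ \cite{SMG}. Rawal and DeWeese \cite{RD} study escape in nonlinear networks of fixed depth, with some layers multiplied by a small parameter. Here no weight is small except at the output, and the depth diverges.
\item The monotonicity argument in Lemma \ref{lem:escape} adapts the one for the normalized margin of homogeneous networks by Lyu and Li \cite{LL}. The symmetry used in Section \ref{sec:rect} is that of Hanin and Nica \cite{HN}. Lemma \ref{lem:sync} is a version of the classical local stability argument for negative Lyapunov exponents \cite{Ru}.
\end{itemize}

\subsection{Preliminaries}

The lower bounds rest on an immediate consequence of \eqref{eq:disp}.

\begin{lemma}\label{lem:trap}
If $G\le\delta$ on the closed ball of radius $R$ about $\theta(0)$, then the orbit stays in this ball for $t\le R^2/\delta$.
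\end{lemma}

For the upper bounds, let $a(t)=\int_0^t\gamma$ be the length of the orbit. Note that $|w|\le a$.

\begin{lemma}\label{lem:escape}
Assume that $G$ is smooth near $\theta(0)$ and $\gamma_0>0$. Let $\rho_0\ge2$, $C_1\ge\max(1,\|y\|_N)$ and $\epsilon\ge0$, with $\epsilon=0$ in case (R). Put $\rho=\rho_0+a$, and suppose that for almost every $t\in[0,t_*]$,
\begin{enumerate}
\item[(a)] $\|f\|_N\le C_1a$ if $a\le\gamma_0$;
\item[(b)] $\|f\|_N\le C_1\rho\gamma+\epsilon a$;
\item[(c)] $2G\le(\rho+C_1\log\rho)\gamma+C_1\rho^2(\gamma^2+\epsilon^2)$.
\end{enumerate}
There are $c,C$, depending only on $C_1$ and $\rho_0$, such that $\epsilon^2\le c\gamma_0/\Lambda$ implies $t_*\le C\Lambda/\gamma_0$.
\begin{proof}
The speed $\gamma$ is locally bounded away from zero. This follows from uniqueness of solutions in case (S), and from (c) and smoothness near $\theta(0)$ in case (R). We may therefore use $a$ as the variable, and then $G'=\gamma$. We bound $\gamma$ from below in three stages; the interval $[0,t_*]$ may end during any of them.

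Since $G/a\to\gamma_0$ as $a\to0$, and $G\le C_1^2a$ for small $a$ by (a), we have $\gamma_0\le C_1^2$. Hence $a_1:=\gamma_0/(2C_1^2)\le\min(1,\gamma_0)$.

\emph{Stage 1: $a\le a_1$.} By \eqref{eq:euler} and (a), $G\le a\gamma+C_1^2a^2/2$. Thus $(G/a)'\ge-C_1^2/2$, and
\[
\gamma\ge G/a-C_1^2a/2\ge\gamma_0-C_1^2a\ge\gamma_0/2 .
\]
In particular, $G(a_1)\ge c\gamma_0^2$.

\emph{Stage 2: $a_1\le a\le1$.} Put $H=G+\epsilon^2a^2$ and $C_2=C_1^2(\rho_0+1)^2$. By \eqref{eq:euler} and (b),
\[
H\le a\gamma+2\epsilon^2a^2+C_2\gamma^2\le aH'+C_2(H')^2 .
\]
Define $g>0$ by $H=ag+C_2g^2$. Then $H'\ge g$. Since also $H'=g+(a+2C_2g)g'$, the function $g$ is nondecreasing. Stage 1 gives $g(a_1)\ge c\gamma_0$. Therefore $\gamma\ge g-2\epsilon^2\ge c\gamma_0$ if $\epsilon^2/\gamma_0$ is small enough. The first two stages take time at most $C/\gamma_0$, and $G(1)\ge c\gamma_0$.

\emph{Stage 3: $a\ge1$.} For a small constant $\kappa\in(0,1)$, consider the maximal interval starting at $a=1$ on which
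\begin{equation}\label{eq:boot}
G\ge\kappa\gamma_0\rho^2 .
\end{equation}
We require $\epsilon^2\le\kappa\gamma_0/(C_1\Lambda)$, so that $C_1\rho^2\epsilon^2\le G/\Lambda$ on this interval. Then
\begin{equation}\label{eq:ode}
(2-\Lambda^{-1})\,G\le(1+2C_1G)(\rho+C_1\log\rho)\,\gamma .
\end{equation}
This is clear if $\rho\gamma\ge2G$, and otherwise it follows from (c) and $\rho^2\gamma^2\le2G\rho\gamma$. We separate variables and use $G\le C_1^2$ and $\int^\infty\rho^{-2}\log\rho\,d\rho<\infty$. The result is $G\ge c\gamma_0\rho^{2-1/\Lambda}$, with $c$ independent of $\kappa$.

By \eqref{eq:boot}, $\rho^2\le C_1^2/(\kappa\gamma_0)$, and so $\rho^{1/\Lambda}\le C\kappa^{-1/2}$. Hence $G\ge c\kappa^{1/2}\gamma_0\rho^2\ge2\kappa\gamma_0\rho^2$ for small $\kappa$. Consequently, \eqref{eq:boot} persists up to time $t_*$. Now \eqref{eq:ode} gives $\gamma\ge c\gamma_0\rho$, while $\rho\le C\gamma_0^{-1/2}$. This stage takes time $\int d\rho/\gamma\le C\Lambda/\gamma_0$.
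\end{proof}
\end{lemma}

In the random applications, $\rho_0-2$ can be any upper bound for the initial norm of one hidden layer. The law of that norm does not depend on $L$, so w.h.p.\ the constants of Lemma \ref{lem:escape} lie between $L^{-1}$ and $L$.

\subsection{Linear and Rectifier Models}\label{sec:rect}

\begin{proof}[Proof of Theorem \ref{thm:R}]
Fix a sample, write $h_\ell$ for its value in layer $\ell$ at initialization, and define $A_\ell$ and $J_{k,m}$ along it.

\emph{The initial point.} If $(z,v)$ is a centered Gaussian pair with $z\ne0$ almost surely, then the sign of $z$ is uniform and independent of $v^2$, by the symmetry $(z,v)\mapsto(-z,-v)$. Hence, given the earlier layers, $|A_\ell u|$ has the law of $|\sigma(W_\ell u)|$ for every unit vector $u$. So $\log|J_{k,m}u|$ and $\log|h_m|$ are random walks in $m$. Their steps have mean \eqref{eq:lamR} and a finite exponential moment.

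Let $\tau=C\sqrt{L\log L}$ with $C$ large. Apply Bernstein's inequality to these walks, with $u$ running over a basis. By a union bound, w.h.p., for all samples and all $k\le m\le L$,
\[
\big|\log|h_m|-\lambda m\big|\le\tau,\qquad\big|\log\|J_{k,m}\|-\lambda(m-k)\big|\le\tau .
\]
Also w.h.p., for all $\ell$, we have $\|W_\ell\|\le L$, and every coordinate of $W_\ell h_{\ell-1}$ has modulus at least $L^{-2}|h_{\ell-1}|$.

\emph{Lower bound.} Change the weights by at most $R=e^{-4\tau}$, and denote the new values by a tilde. We claim that $|\tilde h_m-h_m|\le L^{-4}|h_m|$ for all $m$. If this holds below layer $m$, then the preactivations in layer $\ell\le m$ change by at most $(L^{-3}+2R)|h_{\ell-1}|$, and keep their signs. Therefore
\[
|\tilde h_m-h_m|\le\sum_{\ell\le m}\|J_{\ell,m}\|\cdot2R\,|h_{\ell-1}|\le CLRe^{3\tau}|h_m| ,
\]
which closes the induction for large $L$. Thus $\|f\|_N\le2e^{\lambda L+\tau}|w|$ and $G\le Ce^{\lambda L+\tau}$ on the ball of radius $R$, and $G$ is smooth there. Lemma \ref{lem:trap} gives $\log T_\beta\ge|\lambda|L-C\tau$.

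\emph{The initial gradient.} By linear independence of the inputs, the vectors $z_j^{(1)}$ have a joint density. Condition on the layers $\ell\ge2$, on the $z_j^{(1)}$ with $j\ge2$, and on the direction of $z_1^{(1)}$. Then $x_1^{(L)}=\xi v$ with $v$ fixed and $\xi=|z_1^{(1)}|$. The conditional law of $\xi$ has no atoms and does not depend on $L$. By \eqref{eq:g0}, $\gamma_0\ge c|v|\,|\xi-\xi_*|$ for some fixed $\xi_*\in\R$. The conditional probability of $|\xi-\xi_*|\le\xi/L$ tends to zero uniformly in $\xi_*$. By dominated convergence, w.h.p.,
\[
cL^{-1}e^{\lambda L-\tau}\le\gamma_0\le Ce^{\lambda L+\tau}\le R .
\]
In particular, hypothesis (a) of Lemma \ref{lem:escape} holds.

\emph{Upper bound.} Let $\rho_0\geq2+|W_1(0)|$ and $t\le T_\beta$. Choose vectors $x_j^*$ with $x_j^*\cdot x_i^{(0)}=\delta_{ij}$. Varying $W_1$ in the direction $W_1x_j^{(0)}(x_j^*)^T$ rescales $f_j$ and fixes the other outputs. The derivative of $G$ in this direction is $r_jf_j/N$. This expression is continuous in $\theta$, so the identity passes to all Clarke subgradients, as does \eqref{eq:euler}. Hence
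\[
|r_jf_j|\le C\rho\gamma .
\]
Fix $\nu_1$ with $\sqrt{2N\beta}<\nu_1<\min_j|y_j|$. If some $|f_j|\ge\nu_1$, then \eqref{eq:euler} gives $\rho\gamma\ge\nu_1^2/(2N)-\beta>0$. Otherwise all $|r_j|\ge c$. In both cases $\|f\|_N\le C\rho\gamma$, which is (b).

If $\alpha=1$, the directions $W_1x_i^{(0)}(x_j^*)^T$ give $|r_jf_i|\le C\rho\gamma$ for all $i,j$. Since $\|r\|_N^2\ge2(\cC_0-\beta)$, we then obtain (b) for every $\beta<\cC_0$.

Finally, $f$ is positively homogeneous of degree two in $(W_1,w)$. So $2G-\|f\|_N^2\le\rho\gamma$, and (c) follows from (b). Lemma \ref{lem:escape} yields $\log T_\beta\le|\lambda|L+C\tau$.
\end{proof}

\subsection{Sigmoidal Nonlinearity}\label{sec:sig}

In case (S), we have $\sigma'=q(\sigma)$, with $q(x)=1-x^2$ or $q(x)=x(1-x)$. On the range of $\sigma$, we have $|q'|\le2$, and $|q'|\ge1/2$ wherever $q\le1/8$. Moreover,
\[
|\sigma|\le1,\qquad \tfrac14e^{-2|z|}\le\sigma'(z)\le\min(1,4e^{-|z|}).
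\]

The network is not homogeneous in $(W_L,b_L)$, and we have no control of the saturation of its neurons along the orbit. The next lemma deals with both problems. The contribution of a saturated neuron to the gain is controlled by the gradient in its bias, while an unsaturated neuron acts almost linearly on the differences between samples.

\begin{lemma}\label{lem:two}
At every parameter with $G\ge0$, and for every $\rho\ge2+|(W_L,b_L,w)|$,
\[
\|f\|_N\le\gamma+|w|S_L,\qquad 2G\le(\rho+C\log\rho)\gamma+C\rho^2(\gamma^2+S_L^2).
\]
The constant depends only on $M$ and the targets.
\begin{proof}
Write $S=S_L$. Since $\nabla_{b_{L+1}}G=\av{r_j}=-\av{f_j}$, the first inequality holds. The second is trivial if $\rho S\ge1/16$, so assume $\rho S<1/16$.

Fix a neuron $i$ of layer $L$. Let $z_j,x_j,e_j$ be the $i$-th coordinates of $z_j^{(L)}$, $x_j^{(L)}$ and $W_{L+1}^Tr_j$. Then $|e_j|\le C\rho$ and $|\av{e_j}|\le\rho\gamma$. Put $g_i=\av{e_j(x_j-x_1)}$. By \eqref{eq:euler},
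\begin{equation}\label{eq:sumg}
\sum_ig_i=\av{r_j\cdot(f_j-f_1)}=G+O(\|f\|_N^2).
\end{equation}
The derivative of $G$ in the bias of the neuron is
\begin{equation}\label{eq:bias}
d_i=\av{e_jq(x_j)}=q(x_1)\av{e_j}+q'(x_1)g_i+O(\rho S^2),\qquad|d_i|\le\gamma .
\end{equation}

Suppose first that $q(x_1)\le1/(4\rho)$. Then $|q'(x_1)|\ge1/2$, and \eqref{eq:bias} gives $|g_i|\le C(\gamma+\rho S^2)$.

Suppose next that $q(x_1)>1/(4\rho)$. Then $|z_1|\le C\log\rho$, and $q\ge1/(8\rho)$ between $x_1$ and $x_j$. By the mean value theorem, $|z_j-z_1|\le8\rho S$ and
\[
|x_j-x_1-q(x_j)(z_j-z_1)|\le16\rho S^2 .
\]
Let $\theta_i$ consist of the incoming weights and the bias of the neuron. Since $\theta_i\cdot\nabla_{\theta_i}G=\av{e_jq(x_j)z_j}$, we obtain
\[
g_i=\theta_i\cdot\nabla_{\theta_i}G-z_1d_i+O(\rho^2S^2).
\]

Insert both cases in \eqref{eq:sumg} and add \eqref{eq:euler}. This gives
\[
2G=V\cdot\nabla G+O\big(\gamma\log\rho+\rho^2S^2+\|f\|_N^2\big),
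\]
where $V$ consists of $w$ and the $\theta_i$ of the unsaturated neurons. Since $|V|\le\rho$ and $\|f\|_N\le\gamma+\rho S$, the claim follows.
\end{proof}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:det}]
We apply Lemma \ref{lem:escape} for $t\le T_\beta$, with $\epsilon=0$ and $\rho_0\geq2+|(W_L,b_L)(0)|$. Hypothesis (a) holds because $\|f\|_N\le\sqrt{M+1}\,|w|$.

Fix $\nu_1$ with $\sqrt{2\beta}<\nu_1<\nu$. If $\|f\|_N\ge\nu_1$, then \eqref{eq:euler} gives $\rho\gamma\ge\nu_1^2/2-\beta>0$. Since $f$ and $G$ are bounded, (b) and (c) follow.

If $\|f\|_N<\nu_1$, then every $v\in\R^N$ with $\av{v_j}=0$ satisfies
\[
|\av{v_jr_j}|\ge|\av{v_jy_j}|-|\av{v_jf_j}|\ge(\nu-\nu_1)\|v\|_N .
\]
Take $v_j=x_j-\av{x_j}$, where $x_j$ is the $i$-th coordinate of $x_j^{(L)}$. Then $\av{v_jr_j}$ is the $i$-th column of $\nabla_{W_{L+1}}G$ minus $\av{x_j}\nabla_{b_{L+1}}G$, so its norm is at most $2\gamma$. Hence $S_L\le C\gamma$, and Lemma \ref{lem:two} gives (b) and (c).
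\end{proof}

\section{Proof of Theorem \ref{thm:S}}\label{sec:proof}

It remains to compare $\gamma_0$, and the spread near $\theta(0)$, with $\|J\|$. We regard the initial hidden layers as the first $L$ terms of an infinite independent sequence. We write $\cF_\ell$ for its filtration and $h_\ell=x_1^{(\ell)}$.

\subsection{Products of Jacobians}

Let $h\in[-1,1]^M$, let $u$ be a unit vector, and let $(W,b)$ be a random layer. The coordinates of $(z,v)=(Wh+b,Wu)$ form $M$ independent centered Gaussian pairs. Their covariance matrix is bounded, and its determinant is at least $s^2s_b^2/M$. So the density of $(z,v)$ lies between two fixed Gaussian functions, uniformly in $h$ and $u$. Also, given $z$, the vector $v$ is Gaussian with covariance at least $cI$.

Start from an $\cF_k$-measurable unit vector $u_k$, with $k\ge1$, and put $u_\ell=A_\ell u_{\ell-1}/|A_\ell u_{\ell-1}|$. Then $\xi_\ell=(z_1^{(\ell)},W_\ell u_{\ell-1})$ is a Markov chain. By the density bounds, it satisfies Doeblin's condition, and is thus uniformly ergodic. With $\varphi(z,v)=\log|\operatorname{diag}(\sigma'(z))v|$, we have
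\[
\log|J_{k,m}u_k|=\sum_{\ell=k+1}^m\varphi(\xi_\ell),\qquad\E\big[e^{|\varphi(\xi_\ell)|/2}\,\big|\,\cF_{\ell-1}\big]\le C .
\]
Let $\lambda$ be the stationary mean of $\varphi$. Since $\E|v|^2=s^2$, Jensen's inequality gives $\lambda<\log(s\sup\sigma')$.

By uniform ergodicity, the conditional expectations of $\varphi(\xi_{\ell+n})-\lambda$, $n\ge1$, given $\cF_\ell$, decay geometrically. Their sum $\psi_\ell$ is a bounded function of $(h_\ell,u_\ell)$. The variables $\varphi(\xi_\ell)-\lambda+\psi_\ell-\psi_{\ell-1}$ are martingale differences with uniformly bounded conditional exponential moments. Hence
\begin{equation}\label{eq:mom}
\E\big[|J_{k,m}u_k|^p\,\big|\,\cF_k\big]\le Ce^{(p\lambda+Cp^2)(m-k)}\qquad\text{for }|p|\le1/4 .
\end{equation}
The stationary variance $\varsigma^2$ of these differences is positive, because $\varphi$ is unbounded and $\psi$ is bounded. For a fixed unit vector $u$, the ergodic theorem and the martingale central limit theorem give
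\begin{equation}\label{eq:clt}
L^{-1/2}\big(\log|Ju|-\lambda L\big)\longrightarrow\mathcal N(0,\varsigma^2).
\end{equation}
Applying \eqref{eq:mom} to a basis, with Markov's inequality and a union bound, we find that w.h.p.
\begin{equation}\label{eq:tail}
\big|\log\|J_{k,m}\|-\lambda(m-k)\big|\le C\big(\sqrt{(m-k)\log L}+\log L\big)\qquad\text{for all }1\le k\le m\le L .
\end{equation}

Put $P=L^5$. W.h.p., all hidden weights and biases are $O(\sqrt{\log L})$, and all $\|W_\ell\|\ge L^{-2}$. For large $L$ and $2\le\ell\le L$, we then have
\begin{equation}\label{eq:crude}
\|W_\ell\|^2\le L,\qquad\|A_\ell\|\ge P^{-1},\qquad\sigma'(W_\ell h+b_\ell)\ge L^{-1}\ \text{ coordinatewise for all }h\in[-1,1]^M .
\end{equation}

\begin{lemma}\label{lem:prod}
For $1\le k\le m\le L$ and every $\cF_k$-measurable unit vector $u$,
\begin{equation}\label{eq:anti}
\Pr\big(|J_{k,m}u|<P^{-1}\|J_{k,m}\|\text{ and \eqref{eq:crude} holds}\big)\le CL^{-4}.
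\end{equation}
Moreover, w.h.p.\ the following hold for all $1\le k\le m\le n\le L$ and all matrices with $\|E_\ell\|\le P^{-5}$:
\begin{gather}
\|J_{m,n}\|\,\|J_{k,m}\|\le P\,\|J_{k,n}\|,\label{eq:mult}\\
\|(A_n+E_n)\cdots(A_{k+1}+E_{k+1})-J_{k,n}\|\le(2P)^{-1}\|J_{k,n}\| .\label{eq:pert}
\end{gather}
\begin{proof}
For $m>k$, write $J_{k,m}=BW_{k+1}$. The matrix $B$ depends only on $z_1^{(k+1)}$ and the later layers. Given these and $\cF_k$, the vector $W_{k+1}u$ is Gaussian with covariance at least $cI$. Its component along a top right singular vector of $B$ has modulus below $L^{-4}$ with probability at most $CL^{-4}$. Since $\|J_{k,m}\|\le L\|B\|$ under \eqref{eq:crude}, this proves \eqref{eq:anti}.

Apply \eqref{eq:anti} to $J_{m,n}$ and a top left singular vector of $J_{k,m}$. A union bound over at most $L^3$ triples gives \eqref{eq:mult}.

Expand the product in \eqref{eq:pert} and consider a term with $i\ge1$ factors $E_\ell$. We bound each of them by $P^{-4}\|A_\ell\|$ and use \eqref{eq:mult} at most $2i$ times. The term has norm at most $P^{-2i}\|J_{k,n}\|$. Finally, $(1+P^{-2})^L-1\le(2P)^{-1}$ for large $L$.
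\end{proof}
\end{lemma}

By \eqref{eq:anti}, the limit \eqref{eq:clt} also holds with $\|J\|$ in place of $|Ju|$.

\subsection{The initial gradient}

\begin{lemma}\label{lem:g0}
Let $\mu=\min_{1\le k\le L}\|J_{k,L}\|$. For any value of $\lambda$, we have $\gamma_0\ge L^{-C}\mu$ w.h.p.
\begin{proof}
By linear independence of the inputs, $z_1^{(1)}$ is a nondegenerate Gaussian vector given $(z_j^{(1)})_{j\ge2}$. Draw a conditionally independent copy of it, adjoin the copy to $\cF_1$, and send it through the same later layers. Denote the resulting quantities by $h_\ell',\mu',\gamma_0'$, and put $\Delta_\ell=h_\ell'-h_\ell$. These vectors are adapted and almost surely nonzero.

W.h.p., $|\Delta_1|\ge P^{-6}$, and for all $\ell\le L$,
\[
|\Delta_{\ell}|\ge P^{-1}|\Delta_{\ell-1}|\quad(\ell\ge2),\qquad|J_{\ell,L}\Delta_\ell|\ge P^{-1}\|J_{\ell,L}\|\,|\Delta_\ell| .
\]
The first bound follows from \eqref{eq:crude}, because $|W_{\ell}\Delta_{\ell-1}|\ge L^{-2}|\Delta_{\ell-1}|$ except with probability $CL^{-2}$. The second is \eqref{eq:anti}.

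Let $k\le L$ be the last index with $|\Delta_k|\ge P^{-6}$. For $\ell\ge k+2$, we have $\Delta_\ell=(A_\ell+E_\ell)\Delta_{\ell-1}$ with $\|E_\ell\|\le CL|\Delta_{\ell-1}|\le P^{-5}$. If $k<L$, then \eqref{eq:pert} gives
\[
|\Delta_L|\ge(2P)^{-1}\|J_{k+1,L}\|\,|\Delta_{k+1}|\ge\mu/(2P^8).
\]
The final bound also holds if $k=L$, since $\mu\le1$. By symmetry between the copies, $|\Delta_L|\ge\max(\mu,\mu')/(2P^8)$ w.h.p.

By \eqref{eq:g0}, $|y_1|\,|\Delta_L|/N\le\gamma_0+\gamma_0'$. Let $\mathcal E$ be the event $\gamma_0<|y_1|\mu/(4NP^8)$, and let $\mathcal E'$ be its counterpart for the copy. We have shown that $\Pr(\mathcal E\cap\mathcal E')\to0$. Given $(z_j^{(1)})_{j\ge2}$ and the later layers, the two events are independent and equally likely. By Jensen's inequality, $\Pr(\mathcal E)^2\le\Pr(\mathcal E\cap\mathcal E')$.
\end{proof}
\end{lemma}

\subsection{The spread near the initial point}

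\begin{lemma}\label{lem:sync}
If $\lambda<0$, then at initialization $\sup_\ell e^{-\lambda\ell/2}S_\ell<\infty$ almost surely.
\begin{proof}
Fix $k\ge1$ and condition on $\cF_k$. For small $p>0$, \eqref{eq:mom} shows that
\[
\sum_{k\le\ell\le m}(1+\ell-k)^{-2}\big(e^{-\lambda(m-\ell)/2}\|J_{\ell,m}\|\big)^p
\]
has conditional expectation at most $C$. Given $\delta>0$, there is therefore a constant $B$, independent of $k$ and $h_k$, such that with conditional probability at least $1-\delta$,
\[
\|J_{\ell,m}\|\le B(1+\ell-k)^{2/p}e^{\lambda(m-\ell)/2},\qquad\|W_{\ell+1}\|\le B(1+\ell-k)\qquad\text{for all }k\le\ell\le m .
\]
For $\Delta_\ell=x_j^{(\ell)}-h_\ell$, Taylor's formula gives
\begin{equation}\label{eq:duh}
\Delta_m=J_{k,m}\Delta_k+\sum_{\ell=k+1}^mJ_{\ell,m}\zeta_\ell,
\end{equation}
with $|\zeta_\ell|\le C\|W_\ell\|^2|\Delta_{\ell-1}|^2$.

Suppose that $|\Delta_\ell|\le2B|\Delta_k|e^{\lambda(\ell-k)/2}$ for $k\le\ell<m$. Then the sum in \eqref{eq:duh} has norm at most $C_B|\Delta_k|^2e^{\lambda(m-k)/2}$, because $\sum_nn^{2+2/p}e^{\lambda n/2}$ converges. By induction, the supposed bound holds for all $\ell\ge k$, provided $S_k\le B/C_B$.

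Now $S_k\le2\sqrt M\|W_k\|$ for $k\ge2$. The first $k\geq2$ with $2\sqrt M\|W_k\|\le B/C_B$ is an almost surely finite stopping time. Applying the above at this time proves the claim with probability at least $1-\delta$, and $\delta$ is arbitrary.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:ball}
If $\lambda<0$, then w.h.p.\ $S_L\le L^C\|J\|$ throughout the ball of radius $L^{-C}$ about $\theta(0)$.
\begin{proof}
By \eqref{eq:tail}, all $\|J_{k,m}\|$ are bounded by a fixed power $P_1$ of $L$. Put $\eta=(P_1P^6)^{-1}$. By Lemma \ref{lem:sync}, we can choose $k=\lceil C\log L\rceil$ such that w.h.p.\ $S_k\le\eta/(6P_1)$ at initialization.

Change the parameters by at most $R\le1$, and denote the new layer values by $\tilde x_j^{(\ell)}$. Layer $k$ changes by at most $CRk\prod_{\ell\le k}(2+\|W_\ell\|)$. By the law of large numbers, this is at most $RL^C$ w.h.p. We take for $R$ a fixed negative power of $L$, so small that this change is at most $\eta/(6P_1)$ and $R\le\eta^2$.

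The vectors $\Delta_\ell=\tilde x_j^{(\ell)}-h_\ell$ satisfy \eqref{eq:duh}, now with $|\zeta_\ell|\le C(R+L|\Delta_{\ell-1}|^2)$. If $|\Delta_\ell|\le\eta$ for $k\le\ell<m$, then
\[
|\Delta_m|\le\eta/3+CP_1L^2\eta^2\le\eta .
\]
So $|\Delta_\ell|\le\eta$ for all $k\le\ell\le L$ and all samples.

By the mean value theorem, the difference of any two perturbed samples is propagated through layer $\ell>k$ by a matrix $A_\ell+E_\ell$ with $\|E_\ell\|\le CL\eta\le P^{-5}$. Now \eqref{eq:pert} and \eqref{eq:mult} bound the perturbed spread by
\[
4\eta\,\|J_{k,L}\|\le P\,\|J\|/\|J_{1,k}\| .
\]
Since $k=O(\log L)$, \eqref{eq:tail} gives $\|J_{1,k}\|\ge L^{-C}$.
\end{proof}
\end{lemma}

\subsection{Conclusion of the proof}

Let $\lambda<0$. Since $\bar y=0$, we have $G\le\av{y_j\cdot f_j}\le C|w|S_L$. Thus $G\le L^C\|J\|$ on the ball of Lemma \ref{lem:ball}, and Lemma \ref{lem:trap} proves the first assertion of (i).

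By \eqref{eq:tail}, $\|J\|\le\|J_{k,L}\|\,\|J_{1,k}\|\le L^C\|J_{k,L}\|$ for all $k$. Also, $\gamma_0\le CS_L$ by \eqref{eq:g0}. Lemmas \ref{lem:g0} and \ref{lem:ball} therefore give, w.h.p.,
\begin{equation}\label{eq:comp}
L^{-C}\|J\|\le\gamma_0\le L^C\|J\|,\qquad\Lambda\le CL .
\end{equation}

Put $\epsilon^2=c\gamma_0/\Lambda$, with $c$ as in Lemma \ref{lem:escape}. If $S_L\le\epsilon$ on $[0,t_*]$, then Lemma \ref{lem:two} provides hypotheses (b) and (c) of Lemma \ref{lem:escape}. Hypothesis (a) holds because $\sigma$ is bounded. Hence $t_*\le C\Lambda/\gamma_0$. With \eqref{eq:comp}, this proves the second assertion of (i).

In (ii), the lower bound on $T_\beta$ follows from (i), since $L^C\|J\|<\beta$ w.h.p. The upper bound follows from Theorem \ref{thm:det} and \eqref{eq:comp}. So $\log T_\beta=-\log\|J\|+O(\log L)$ w.h.p., and \eqref{eq:clt} gives the limit law.

For (iii), \eqref{eq:tail} shows that $\mu\ge L^{-C}$ if $\lambda>0$, and $\mu\ge e^{-C\sqrt{L\log L}}$ if $\lambda=0$. Lemma \ref{lem:g0} and Theorem \ref{thm:det} give the stated bounds. Finally, $G\le C|w|$ and \eqref{eq:disp} imply $G(t)\le Ct$. Hence $T_\beta\ge c$ in all cases, and $L^{-1}\log T_\beta\to\max(0,-\lambda)$ in probability. \qed

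\end{document}
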